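# A Short Proof that Lagrangian Relaxation Is at Least as Tight as the Deterministic Linear Program in Network Revenue Management

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider network revenue management over a finite horizon with independent itinerary requests. Topaloglu (2009) shows that letting the flight legs make separate acceptance decisions gives a Lagrangian bound that, for the best multipliers, lies between the optimal expected revenue and the value of the deterministic linear program. We give a short proof of this theorem under the same assumptions. The proof rests on one cancellation, which shows that the dual objective of the linear program solves the relaxed optimality equation exactly when the multipliers and the salvage values of unsold seats are set by the same bid prices. One backward induction and one use of linear programming duality then give both inequalities. No decomposition by flight legs and no auxiliary linear programs are needed.

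---

Upper bounds on the optimal expected revenue are the usual yardstick for policies in network revenue management, where the optimal policy is out of computational reach. The classical bound comes from a deterministic linear program that replaces demand by its mean. Topaloglu (2009) obtains another bound by allowing each flight leg to decide on a request separately and pricing the disagreements with Lagrange multipliers. His main theorem states that every choice of multipliers gives a valid bound and that the best choice is at least as tight as the linear program.

In this paper, we prove this theorem through the following observation. Suppose that, in the relaxed problem, a flight leg earns a fixed bid price for every seat that it sells. If we also pay it the same price for every seat left at departure, then its decisions no longer affect its earnings. The value function of this problem can be written down at once, and it is the dual objective of the linear program. Withdrawing the payment for empty seats can only lower the value. Requiring all decisions on a request to agree can only lower it again. These two steps are the two inequalities of the theorem.

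The closest earlier proof is that of Topaloglu (2009), whose numbering we quote from the manuscript of November 22, 2007. It uses three inductions, which respectively decompose the relaxed problem by flight legs, establish the validity of the bound and estimate the single-leg value functions. To construct the multipliers, it passes through four reformulations of the linear program and applies duality twice. Our multipliers are the ones that make his constraints (32) tight, and we claim no novelty for this choice. Inserting it into his proof would remove the reformulations but leave the three inductions. Our identity also removes the decomposition and the single-leg estimates.

A second route to the theorem goes through approximate linear programming. Kunnumkal and Talluri (2016) show that the Lagrangian bound equals the bound from separable piecewise-linear value function approximations; see Vossen and Zhang (2015) for related reductions. Affine functions are separable, and Adelman (2007) shows that the affine bound is at most the value of the deterministic linear program. This route gives more information, but it depends on a substantial equivalence theorem that we do not need.

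Our tools have a longer history. Lagrangian relaxation of weakly coupled dynamic programs is developed by Hawkins (2003) and Adelman and Mersereau (2008). Talluri and van Ryzin (1998) and Adelman (2007) connect bid prices with affine value functions, and Zhang and Adelman (2009) use dual prices to derive decomposition bounds. Comparing value functions through a monotone operator is standard; see Puterman (1994). Choosing a salvage value that makes a dynamic program myopic is a device from inventory theory, found in Veinott (1965). The same kind of cancellation underlies the reward shaping of Ng, Harada and Russell (1999).

We make two contributions. 1) We prove the theorem in full, with time-dependent request probabilities and arbitrary nonnegative integer capacity consumptions, citing only textbook linear programming facts. 2) We show that the same identity gives a lower bound on the gap between the two upper bounds. The gap is positive whenever some flight leg has a positive optimal dual price and a positive probability that its total demand falls short of its capacity.

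Sections 1 and 2 define the problem and its relaxation. Section 3 contains the entire proof of the theorem. Section 4, which the proof does not use, recovers the decomposition by flight legs and estimates the gap.

## 1 Problem Formulation

Let $\mathcal L$ and $\mathcal J$ be finite sets of flight legs and itineraries. In each time period $t=1,\ldots,\tau$, a request for itinerary $j$ arrives with probability $p_{jt}$, independently of the other periods. We have $\sum_{j}p_{jt}=1$, with a dummy itinerary standing for the absence of a request. Accepting a request for $j$ earns $f_j$ and uses the capacity vector $a_j=\{a_{ij}:i\in\mathcal L\}\in\mathbb Z_+^{\mathcal L}$. The initial capacity vector is $c\in\mathbb Z_+^{\mathcal L}$.

We write $e_i$ for the unit vector of leg $i$ and $[z]^+=\max\{z,0\}$. Value functions are defined on the capacity vectors $x\in\mathbb Z_+^{\mathcal L}$, and inequalities between them are pointwise.

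The optimal expected revenue is $V_1(c)$, where $V_{\tau+1}=0$ and

$$V_t(x)=\sum_{j\in\mathcal J}p_{jt}\ \max_{u\in\{0,1\}:\ u\,a_j\le x}\Big\{f_j\,u+V_{t+1}(x-u\,a_j)\Big\}.\tag{1}$$

## 2 Lagrangian Relaxation

The relaxation separates the decision $u$ to collect the fare from the decision $y_i$ to use capacity on leg $i$. It attaches a real multiplier $\lambda_{ijt}$ to the requirement $y_i=u$. For a function $W$ of the capacity vector, define

$$(H_t^\lambda W)(x)=\sum_{j\in\mathcal J}p_{jt}\ \max_{u,\,y}\Big\{f_j\,u+\sum_{i\in\mathcal L}\lambda_{ijt}\,(y_i-u)+W\Big(x-\sum_{i\in\mathcal L}a_{ij}\,y_i\,e_i\Big)\Big\},\tag{2}$$

where the maximum is over $u\in\{0,1\}$ and $y\in\{0,1\}^{\mathcal L}$ with $a_{ij}\,y_i\le x_i$ for all $i$. Since $p_{jt}\ge0$, this operator is monotone: $W\le W'$ implies $H_t^\lambda W\le H_t^\lambda W'$.

The relaxed value functions are given by

$$V^\lambda_{\tau+1}=0,\qquad V_t^\lambda=H_t^\lambda V_{t+1}^\lambda .$$

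This is the dynamic program (7)-(9) of Topaloglu (2009), with $u$ as the decision for his fictitious flight leg. He places the maximum outside the sum over $j$, both here and in (1). The two forms agree because each itinerary has its own variables and constraints.

## 3 Comparison with the Deterministic Linear Program

Letting $d_j=\sum_{t=1}^\tau p_{jt}$, the deterministic linear program is

$$\zeta^*=\max\Big\{\sum_{j\in\mathcal J}f_j\,w_j\ :\ \sum_{j\in\mathcal J}a_j\,w_j\le c,\quad 0\le w_j\le d_j\ \ \forall\,j\in\mathcal J\Big\}.$$

We use the standard fact that if a linear program is feasible and has a finite optimal value, then both it and its dual attain this value; see Bertsimas and Tsitsiklis (1997). The program above is feasible at $w=0$ and its feasible set is bounded. Its dual minimizes $\mu\cdot c+\sum_j d_j\,\sigma_j$ over $\mu\ge0$ and $\sigma\ge0$, subject to $\sigma_j\ge f_j-\mu\cdot a_j$. For fixed $\mu$, it is optimal to take $\sigma_j=[f_j-\mu\cdot a_j]^+$. Hence

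$$\zeta^*=\min_{\mu\ge0}U_1^\mu(c),\qquad\text{where}\qquad U_t^\mu(x)=\mu\cdot x+\sum_{s=t}^{\tau}\sum_{j\in\mathcal J}p_{js}\,[f_j-\mu\cdot a_j]^+.\tag{3}$$

The next proposition is the main theorem. It contains Propositions 2 and 4 of Topaloglu (2009).

**Proposition 1** *For all $\lambda$ and $t$, we have $V_t\le V_t^\lambda$. If $\mu\ge0$ and $\lambda_{ijt}=a_{ij}\,\mu_i$ for all $i,j,t$, then we also have $V_t^\lambda\le U_t^\mu$ for all $t$. Consequently,*

$$V_1(c)\ \le\ \inf_\lambda V_1^\lambda(c)\ \le\ \zeta^*.\tag{4}$$

**Proof** Restricting (2) to $y_i=u$ for all $i$ gives back the maximization in (1). Thus $V_t\le H_t^\lambda V_{t+1}$ for every $\lambda$.

If $\lambda_{ijt}=a_{ij}\,\mu_i$ and $W=U_{t+1}^\mu$, then $y$ cancels from the expression in braces in (2):

$$f_j\,u+\sum_{i\in\mathcal L}a_{ij}\,\mu_i\,(y_i-u)+U_{t+1}^\mu(x)-\sum_{i\in\mathcal L}\mu_i\,a_{ij}\,y_i=(f_j-\mu\cdot a_j)\,u+U_{t+1}^\mu(x).\tag{5}$$

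Both values of $u$ are feasible with $y=0$, so maximizing and averaging over $j$ gives $H_t^\lambda U_{t+1}^\mu=U_t^\mu$.

At departure, $V_{\tau+1}(x)=V_{\tau+1}^\lambda(x)=0\le\mu\cdot x=U_{\tau+1}^\mu(x)$. If the claimed inequalities hold at $t+1$, then monotonicity yields

$$V_t\ \le\ H_t^\lambda V_{t+1}\ \le\ \underbrace{H_t^\lambda V_{t+1}^\lambda}_{=\,V_t^\lambda}\ \le\ H_t^\lambda U_{t+1}^\mu\ =\ U_t^\mu,$$

where the first two inequalities hold for every $\lambda$ and the rest of the chain holds for $\lambda_{ijt}=a_{ij}\,\mu_i$. This completes the induction. Taking $t=1$, $x=c$ and a minimizer $\mu$ in (3) gives (4). $\square$

The infimum in (4) is attained, so it may be written as a minimum. To see this, note that (2) builds $V_1^\lambda(c)$ from affine functions of $\lambda$ by finite maxima and sums with nonnegative weights. Therefore, $V_1^\lambda(c)$ is the maximum of finitely many affine functions of $\lambda$, and in particular it is convex. Minimizing it is a feasible linear program whose optimal value is finite by (4).

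## 4 Further Properties of the Relaxation

The decomposition by flight legs played no role above, but it is what makes the bound computable. For completeness, we recall Topaloglu's argument for it. If $W(x)=K+\sum_i W_i(x_i)$ for a constant $K$, then the expression in braces in (2) is

$$K+\Big(f_j-\sum_{i\in\mathcal L}\lambda_{ijt}\Big)u+\sum_{i\in\mathcal L}\Big\{\lambda_{ijt}\,y_i+W_i(x_i-a_{ij}\,y_i)\Big\},$$

and each variable can be optimized separately. Starting from $V_{\tau+1}^\lambda=0$ and moving backward, we obtain

$$V_t^\lambda(x)=\sum_{s=t}^\tau\sum_{j\in\mathcal J}p_{js}\Big[f_j-\sum_{i\in\mathcal L}\lambda_{ijs}\Big]^++\sum_{i\in\mathcal L}\vartheta_{it}^\lambda(x_i),$$

where $\vartheta_{it}^\lambda$ solves (1) for leg $i$ alone with $\lambda_{ijt}$ in place of $f_j$. Thus (4) also applies to the bound in its decomposed form.

We now turn to the size of the gap. The second inequality in Proposition 1 comes only from the payment for empty seats, so counting these seats tells us how much is gained. Let $J_s$ be the itinerary requested in period $s$, and let $D_{it}=\sum_{s=t}^\tau a_{iJ_s}$ be the total demand for leg $i$ from period $t$ onward.

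**Proposition 2** *Let $\mu$ be a minimizer in (3), and let $\lambda_{ijt}=a_{ij}\,\mu_i$ for all $i,j,t$. Then*

$$V_1^\lambda(c)\le\zeta^*-\sum_{i\in\mathcal L}\mu_i\,\mathbb E\big\{[c_i-D_{i1}]^+\big\},$$

*with equality if $a_{ij}\in\{0,1\}$ for all $i,j$. In particular, the second inequality in (4) is strict if some leg $i$ has $\mu_i>0$ and $\mathbb P\{D_{i1}<c_i\}>0$.*

**Proof** Let $G_t=U_t^\mu-V_t^\lambda$, so that $G_{\tau+1}(x)=\mu\cdot x$. Substituting $W=U_{t+1}^\mu-G_{t+1}$ into (2) and using (5) gives

$$G_t(x)=\sum_{j\in\mathcal J}p_{jt}\ \min_y\ G_{t+1}\Big(x-\sum_{i\in\mathcal L}a_{ij}\,y_i\,e_i\Big),$$

where $y$ is constrained as in (2).

For any integer $z$, put $g_{it}(z)=\mathbb E\{[z-D_{it}]^+\}$. This function is nondecreasing and vanishes for $z\le0$. By independence, $g_{it}(z)=\sum_jp_{jt}\,g_{i,t+1}(z-a_{ij})$.

We claim that $G_t(x)\ge\sum_i\mu_i\,g_{it}(x_i)$. This is an equality at $\tau+1$. If it holds at $t+1$, then

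$$\begin{aligned}G_t(x)&\ge\sum_{j\in\mathcal J}p_{jt}\,\min_y\sum_{i\in\mathcal L}\mu_i\,g_{i,t+1}(x_i-a_{ij}\,y_i)\\&\ge\sum_{j\in\mathcal J}p_{jt}\sum_{i\in\mathcal L}\mu_i\,g_{i,t+1}(x_i-a_{ij})=\sum_{i\in\mathcal L}\mu_i\,g_{it}(x_i).\end{aligned}$$

When every $a_{ij}$ is 0 or 1, the choice $y_i=1$ is feasible unless $x_i=0$ and $a_{ij}=1$. In that case, $g_{i,t+1}(0)=g_{i,t+1}(-1)=0$. The second inequality is therefore an equality, and so is the first by induction. The result follows from $G_1(c)=\zeta^*-V_1^\lambda(c)$. $\square$

## 5 Conclusions

The optimal revenue, the Lagrangian bound at bid price multipliers and the value of the deterministic linear program all come from the recursion (2). Requiring the decisions to agree gives the first. Dropping this requirement gives the second. Adding a salvage value equal to the optimal dual prices gives the third. Their order follows because neither enlarging the set of decisions nor raising the terminal reward can reduce a value function.
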